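# Polylogarithmic adaptivity gaps for subadditive and positive semidefinite profits in independent cascades

Claude

*Autonomous unpublished manuscript*

**Abstract** We study adaptive seeding in the independent cascade model with full-adoption feedback when the profit of the active set is not submodular. On every directed network with $n$ nodes and for every seed budget, we prove that the adaptivity gap is $O(\log^2 n)$ for XOS profits and $O(\log^3 n)$ for monotone subadditive profits. It is $O(\log^4 n)$ for quadratic profits whose matrix, including its diagonal, is nonnegative and positive semidefinite. The first bound is tight up to a factor $O((\log\log n)^2)$. All three bounds follow from one decoupling inequality, which compares an adaptive policy with the seed set it chooses on an independent simulation. For arbitrary pairwise profits we obtain a data dependent sandwich guarantee.

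**Keywords** Adaptive seeding · Adaptivity gap · Non-submodular maximization · Decoupling · Social networks

## 1 Introduction

In viral marketing a company gives its product to a few seed users, who start a cascade of adoptions. Kempe et al. [13] measured the result by the number of adopters. Revenue, however, often depends on which users adopt together. An online game earns from interactions between its players. A provider that chooses its offer after the campaign earns the maximum of several weighted counts of the adopters. Neither profit is submodular in general.

Gao et al. [9] studied profits of the first kind in the adaptive setting, where the cascade of each seed is observed before the next seed is chosen. They showed that their objective is not adaptive submodular, and they pointed out that no general method is available for such objectives. They also asked how much adaptive policies gain over non-adaptive ones. This ratio is the *adaptivity gap*. When it is small, every algorithm for the non-adaptive problem also approximates the adaptive problem.

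Some assumption on the profit is needed. Take a directed path with $n$ nodes, edge probability $3/4$ and budget $n/2$, and pay one unit if all nodes become active. Always seeding the first inactive node succeeds with probability $1-o(1)$. A fixed seed set succeeds with probability at most $(3/4)^{n/2}$.

We show that assumptions much weaker than submodularity suffice. Our results concern the independent cascade (IC) model with full-adoption feedback on arbitrary directed networks, where any node may be seeded.

- We prove a decoupling inequality for all nonnegative, nondecreasing convex functions of the active set. It loses a scaling factor $O(\log^2 n)$ in the argument and an inverse polynomial additive term (Theorem 1).
- We deduce an adaptivity gap of $O(\log^{2p}n)$ for convex profits of any fixed degree $p$. These include XOS profits, with $p=1$, and nonnegative positive semidefinite quadratic profits, with $p=2$. Monotone subadditive profits have gap $O(\log^3 n)$ (Theorem 2).
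- For the pairwise profit of [9], we obtain a data dependent guarantee for a fixed seed set against the optimal adaptive policy (Theorem 3).
- We construct XOS instances with gap $\Omega((\log n/\log\log n)^2)$ (Theorem 4).

Section 2 reviews related work and Sect. 3 defines the problem. The decoupling inequality is proved in Sect. 4 and applied in Sect. 5. Section 6 gives the lower bound.

## 2 Related work

Golovin and Krause [11] introduced adaptive submodularity and proved a $1-1/e$ guarantee for the adaptive greedy policy. Wang et al. [19] studied profits on pairs of adjacent users, and Gao et al. [9] considered arbitrary pairs and adaptive policies. Both use the sandwich strategy of Lu et al. [15], whose ratio depends on the data. Fujii and Sakaue [8] analyze non-submodular adaptive problems through submodularity ratios, which also depend on the instance.

Adaptivity gaps under full-adoption feedback have been studied for the weighted number of active nodes. Chen and Peng [5] obtained constants for arborescences and one-directional bipartite graphs. D'Angelo et al. [6] proved the bound $\lceil n^{1/3}\rceil$ for general graphs. De Azevedo and Hennebelle [2] recently improved it to $O(\log n/\log\log n)$ by an argument that relies on submodularity. We do not improve their bound for this linear objective. We know of no earlier polylogarithmic bound for XOS or subadditive profits on general networks.

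In stochastic probing the items have independent outcomes. There the gap is 2 for monotone submodular objectives [4], and Gupta et al. [12] conjectured a polylogarithmic gap for subadditive ones. Li, Liu and Zhang [14] proved the conjecture, with $O(\log^2 n)$ for monotone norms and $O(\log^3 n)$ for subadditive functions of Bernoulli items. Rubinstein and Singla [18] gave a nearly matching lower bound for XOS objectives under general downward-closed constraints.

The closest result to ours is that of [14]. We obtain the same orders for cascades, which are not independent items: they share edges, and an early cascade can block a later one. We take from [12] the idea of running the policy on a simulated realization. We take from [14, 17] the idea of retaining a sparse set of selections, each described by $O(\log n)$ bits. Our proof also uses resampling along a decision tree, as in [10, 16], and Barker's acceptance rule [3]. The new ingredient is a process that writes cascades into a random graph without changing its law, together with an entropy bound on the paths that these writes destroy. Our lower bound adapts the construction of [18].

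## 3 Adaptive profit maximization problem

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes. In the IC model each edge is live independently with a given probability.

**Definition 1** (Realization) A realization $\phi$ assigns to each node $u$ its set $\phi(u)$ of live out-neighbors. Its law is denoted by $\mu$. The set of nodes reachable from $S$ along live edges is $I(S,\phi)$. For $X\subseteq V$, the graph $\phi-X$ is the live graph with the nodes of $X$ deleted.

Our upper bounds use only the independence of the sets $\phi(u)$ for different $u$.

**Definition 2** (Adaptive policy) A policy $\pi$ selects seeds one at a time. After each selection it observes $\phi(u)$ for every active node $u$. We write $S(\pi,\phi)$ for its seed set. For independent $\Phi,\Phi'\sim\mu$, let
$$I_\pi=I(S(\pi,\Phi),\Phi),\qquad I_\pi^*=I(S(\pi,\Phi'),\Phi).$$

Thus $I_\pi$ is the set activated by $\pi$. The set $I^*_\pi$ is activated by a non-adaptive strategy, which runs $\pi$ on a simulation and uses the resulting seeds.

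All random variables in Sect. 4 take finitely many values. We write $H$, $\mathrm{MI}$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. For a vector $w$ we write $w(A)=\sum_{u\in A}w(u)$.

### 3.2 Profits and the adaptivity gap

**Definition 3** (Adaptivity gap) For a profit $F:2^V\to\mathbb R_{\ge0}$ and a budget $k\ge1$, let
$$\mathrm{OPT}_A(F)=\max_\pi\mathbb E F(I_\pi),\qquad \mathrm{OPT}_N(F)=\max_{|S|\le k}\mathbb E F(I(S,\Phi)),$$
where $\pi$ always selects at most $k$ seeds. The adaptivity gap is $\mathrm{OPT}_A(F)/\mathrm{OPT}_N(F)$.

**Definition 4** (Classes of profits) Let $F(\emptyset)=0$. The profit $F$ is

- *XOS* if $F(A)=\max_j w_j(A)$ for a finite family of nonnegative vectors $w_j$, of any size;
- *subadditive* if $F(A\cup B)\le F(A)+F(B)$ for all $A,B$;
- *convex of degree $p$* if $F(A)=\Psi(\mathbf 1_A)$ for a nondecreasing convex function $\Psi:[0,1]^V\to\mathbb R_{\ge0}$ such that $\Psi(\lambda x)\ge\lambda^p\Psi(x)$ for all $x$ and all $\lambda\in[0,1]$.

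An XOS profit is convex of degree 1. The profit $\mathbf 1_A^{\mathsf T}C\mathbf 1_A$ is convex of degree 2 whenever $C$ is positive semidefinite with nonnegative entries. An example is $\sum_j|A\cap V_j|^2$ for arbitrary, possibly overlapping, communities $V_j$.

## 4 A decoupling inequality

We start from a run of the policy and an independent random graph. Going backwards in time, we copy a small fraction of the run's cascades into the graph. We also write decoy cascades, chosen so that the graph can be made independent of a seed set that contains the seeds we need. An entropy argument then shows that many copied paths survive.

### 4.1 Runs and outcomes

Fix a deterministic policy $\pi$ that selects at least one seed. By repeating its first seed, we may assume that it takes exactly $n$ steps. At step $s$, let $v_s$ be the seed and $N_s$ the set of newly active nodes. The *outcome* $b_s$ is the restriction of the realization to $N_s$. Put
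$$I_s=N_1\cup\dots\cup N_s,\qquad \psi_s=(b_1,\dots,b_s).$$
We call $\psi_n$ the *run*. The history $\psi_{s-1}$ determines $v_s$ and $I_{s-1}$.

Given $\psi_{s-1}$ and any realization $\phi$, restrict $\phi$ to the nodes reachable from $v_s$ in $\phi-I_{s-1}$. This set is empty if $v_s\in I_{s-1}$. Let $P_s$ be the law of the restriction when $\phi\sim\mu$. Below, $b$ ranges over the support of $P_s$, and $N(b)$ is its domain. The realization $b\oplus\phi$ equals $b$ on $N(b)$ and $\phi$ elsewhere. For an extra symbol $\bot$ we put $\bot\oplus\phi=\phi$.

**Lemma 1** *Fix $\psi_{s-1}$. The conditional law of $b_s$ is $P_s$. If $b\sim P_s$ and $\phi\sim\mu$ are independent, then $b\oplus\phi\sim\mu$.*

*Proof* A realization produces the outcome $b$ exactly when it agrees with $b$ on $N(b)$. By induction, conditioning on $\psi_{s-1}$ fixes the coordinates in $I_{s-1}$ and leaves the law of the others unchanged. This proves the first claim. For fixed $b$, the law of $b\oplus\phi$ is $\mu$ conditioned on producing $b$. Averaging over $b$ gives the second claim. □

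### 4.2 The backward process

Let $J\subseteq[n]$ be a set of steps, and for $t\in J$ let $\rho_t$ be a probability distribution on $N_t$. Both may depend on the whole run. Suppose that
$$m:=\mathbb E|J|\ge\theta\quad\text{for some }\theta\in(0,1],$$
and put $\ell=\ln(en/\theta)$ and $\varepsilon=1/(400\ell)$.

Given the run, draw independent *marks* $z_t\sim\rho_t$ for $t\in J$. Draw $\phi_n\sim\mu$ independently of the run and the marks.

A *token* is a triple $\tau=(t,v,z)\in[n]\times V\times V$. Its status is *absent*, *alive*, or *died at step $s$* for some $s<t$. A *record* $B=(B^\tau)_\tau$ lists the statuses of all tokens. In the initial record $B_n$ all tokens are absent.

For $s=n,n-1,\dots,1$, we construct $(\phi_{s-1},B_{s-1})$ as follows.

1. Using the joint law constructed so far, define
$$Q_s(b)=\Pr[b_s=b\mid\psi_{s-1},\phi_s,B_s],\qquad a_s(b)=\frac{P_s(b)}{P_s(b)+Q_s(b)}.$$
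2. With fresh randomness, choose one action $\alpha_s$, which determines a *write* $W_s$:
   - *copy*, with probability $\varepsilon a_s(b_s)$, and then $W_s=b_s$;
   - *decoy $b$*, with probability $\varepsilon a_s(b)P_s(b)$ for each $b$, and then $W_s=b$;
   - *idle*, with the remaining probability, and then $W_s=\bot$.
3. Set $\phi_{s-1}=W_s\oplus\phi_s$.
4. For each token $\tau=(t,v,z)$, let
$$K_s^\tau=\{b:\ \phi_s-(I_{s-1}\cup N(b))\text{ has no path from }v\text{ to }z\}.$$
Every alive token with $W_s\in K_s^\tau$ dies at step $s$.
5. If $s\in J$ and the action is copy, the token $(s,v_s,z_s)$ becomes alive. The resulting record is $B_{s-1}$.

Note that $B^\tau_{s-1}$ determines $B^\tau_s$, because the times of birth and death can be read from the token and its status.

**Lemma 2** *The process has the following properties.*

(i) $\Pr[W_s=b\mid\psi_{s-1},\phi_s,B_s]=\varepsilon P_s(b)$ *for every $b$. In particular, given $\psi_{s-1}$, the write $W_s$ is independent of $(\phi_s,B_s)$.*

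(ii) *The graph $\phi_s$ has law $\mu$ and is independent of $\psi_s$.*

(iii) *If $\tau=(t,v,z)$ is alive in $B_s$, then $\phi_s-I_s$ has a path from $v$ to $z$. For $s\ge1$ this says that $b_s\notin K_s^\tau$.*

*Proof* The probability in (i) equals $\varepsilon a_s(b)Q_s(b)+\varepsilon a_s(b)P_s(b)=\varepsilon P_s(b)$.

We prove (ii) and (iii) by downward induction. Both hold for $s=n$. If (ii) holds for $s$, then given $\psi_{s-1}$ the graph $\phi_s$ has law $\mu$ and is independent of $W_s$. By (i) and Lemma 1, $\phi_{s-1}$ has law $\mu$ given $\psi_{s-1}$.

For (iii), a token born at step $s$ has a path inside $N_s$, which is disjoint from $I_{s-1}$. Now consider an older token that stays alive. If $W_s=\bot$, its path is unchanged. If $W_s=b\notin K^\tau_s$, it has a path in $\phi_s$ that avoids $I_{s-1}\cup N(b)$. This path is also live in $\phi_{s-1}$. □

Define
$$S=\{v_t:t\in J,\ \alpha_t=\text{copy}\},\qquad A=I(S,\phi_0).$$
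The set $S$ consists of the seeds of the non-absent tokens in $B_0$. So $A$ is a function of $(\phi_0,B_0)$.

**Lemma 3** *The process can be coupled with a set $A^*$ distributed as $I_\pi^*$ so that $A\subseteq A^*$.*

*Proof* Draw a new run $\psi'_n$ and an independent graph $\phi_n'\sim\mu$, and put $B'_n=B_n$. For $s=n,\dots,1$, use fresh randomness to draw $(W'_s,B'_{s-1})$ from the conditional law of $(W_s,B_{s-1})$ given
$$(\psi_{s-1},\phi_s,B_s)=(\psi'_{s-1},\phi'_s,B'_s).$$
Set $\phi'_{s-1}=W'_s\oplus\phi'_s$. By downward induction, $(\psi'_s,\phi'_s,B'_s)$ has the same law as $(\psi_s,\phi_s,B_s)$. Hence the conditioning events have positive probability, and $(\phi'_0,B'_0)$ has the law of $(\phi_0,B_0)$.

Let $T$ be the seed set of the run $\psi'_n$. A token can be born at step $s$ only with the seed determined by $\psi'_{s-1}$. So all non-absent tokens in $B'_0$ have their seeds in $T$.

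Now condition on the *entire* run $\psi'_n$. By Lemma 2(i), $W'_s$ equals $b$ with probability $\varepsilon P_s(b)$, evaluated at $\psi'_{s-1}$, whatever the value of $(\phi'_s,B'_s)$. Lemma 1 and downward induction show that every $\phi'_s$ has conditional law $\mu$. Thus $\phi'_0$ is independent of $T$, and $A^*=I(T,\phi'_0)$ is distributed as $I^*_\pi$.

Finally, couple the two processes so that $(\phi'_0,B'_0)=(\phi_0,B_0)$. Then $S\subseteq T$, and so $A\subseteq A^*$. □

### 4.3 The entropy bound

Define
$$\mathcal H=\sum_\tau H(B_0^\tau),\qquad \xi_s(b)=2a_s(b)-1,\qquad \Delta_s=\xi_s(b_s)^2+\sum_bP_s(b)\xi_s(b)^2 .$$
The quantity $\mathcal H$ controls both the bias of the actions and the number of deaths.

**Lemma 4** *We have $\mathcal H\le m/40$ and $\sum_s\mathbb E\Delta_s\le2\mathcal H$. The expected number of tokens that die is at most $\varepsilon\mathcal H$.*

*Proof* Let $p_\tau$ be the probability that $\tau$ is born, and let $\beta=\sum_\tau p_\tau$. Since $a_s\le1$, we have $\beta\le\varepsilon m$. A token has at most $n$ statuses other than absent, so $H(B_0^\tau)\le p_\tau\ln(en/p_\tau)$. There are $n^3$ tokens, and $x\ln(en^4/x)$ increases on $(0,n^4]$. By concavity,
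$$\mathcal H\le\beta\ln\frac{en^4}{\beta}\le\varepsilon m\ln\frac{en^4}{\varepsilon m}\le\varepsilon m\,(4\ell+\ln(400\ell))\le10\ell\varepsilon m=\frac m{40}.$$

Next, let $Y_s$ denote either the whole record $B_s$ or the status $B_s^\tau$ of one fixed token. Then
$$\begin{aligned}
H(Y_{s-1}\mid\psi_{s-1},\phi_{s-1})&\ge H(Y_s\mid\psi_{s-1},\phi_s,W_s)\\
&=H(Y_s\mid\psi_{s-1},\phi_s)\\
&=H(Y_s\mid\psi_s,\phi_s)+\mathrm{MI}(Y_s;b_s\mid\psi_{s-1},\phi_s).
\end{aligned}$$
The first line holds because $Y_{s-1}$ determines $Y_s$ and $(\phi_s,W_s)$ determines $\phi_{s-1}$. The second follows from Lemma 2(i). Summing over $s$ gives
$$\sum_s\mathrm{MI}(Y_s;b_s\mid\psi_{s-1},\phi_s)\le H(Y_0).\tag{1}$$
By Lemmas 1 and 2(ii), the law of $b_s$ given $(\psi_{s-1},\phi_s)$ is $P_s$. The $s$-th term of (1) therefore equals
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(b_s\mid\psi_{s-1},\phi_s,Y_s)\,\big\|\,P_s\big).\tag{2}$$

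First take $Y_s=B_s$. This gives $\sum_s\mathbb E\,\mathrm{KL}(Q_s\|P_s)\le H(B_0)\le\mathcal H$. Since $\xi_s=(P_s-Q_s)/(P_s+Q_s)$,
$$\mathbb E[\Delta_s\mid\psi_{s-1},\phi_s,B_s]=\sum_b\frac{(P_s(b)-Q_s(b))^2}{P_s(b)+Q_s(b)}\le2\sum_b\Big(\sqrt{P_s(b)}-\sqrt{Q_s(b)}\Big)^2\le2\,\mathrm{KL}(Q_s\|P_s).$$
This proves the second claim.

Now take $Y_s=B_s^\tau$. The set $K_s^\tau$ is determined by $(\psi_{s-1},\phi_s)$. If $\tau$ is alive in $B_s$, then by Lemma 2(iii) the conditional law in (2) gives no mass to $K_s^\tau$. Its relative entropy is then at least $-\ln(1-P_s(K_s^\tau))\ge P_s(K_s^\tau)$. By Lemma 2(i) and (1),
$$\Pr[\tau\text{ dies}]=\varepsilon\sum_s\mathbb E\big[\mathbf 1\{B^\tau_s=\text{alive}\}\,P_s(K_s^\tau)\big]\le\varepsilon H(B_0^\tau).$$
Summing over $\tau$ completes the proof. □

**Lemma 5** *We have $\mathbb E\sum_{t\in J}\rho_t(A\cap N_t)\ge\varepsilon m/14$.*

*Proof* Let $X=|\{t\in J:z_t\in A\}|$ and $\bar X=\sum_{t\in J}\rho_t(A\cap N_t)$. Since $a_s=(1+\xi_s)/2\ge(1-\xi_s^2)/4$, Lemma 4 shows that the expected number of births is
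$$\varepsilon\,\mathbb E\sum_{s\in J}a_s(b_s)\ge\frac\varepsilon4(m-2\mathcal H).$$
By Lemma 2(iii), each token alive in $B_0$ contributes one to $X$. Subtracting the deaths gives
$$\mathbb EX\ge\frac\varepsilon4(m-6\mathcal H).\tag{3}$$

The set $A$ depends on the marks through the action probabilities, so we must still compare $X$ with $\bar X$. Let $\mathbb P$ be the joint law of the run, the marks, $\phi_n$ and the actions. Let $\mathbb P_0$ be the law obtained by replacing every $a_s$ with $1/2$.

The set $A$ is a function of the run, $\phi_n$ and the actions. Under $\mathbb P_0$, the marks remain independent with laws $\rho_t$ given these variables. The conditional expectation of $e^X$ is then $\prod_{t\in J}(1+(e-1)\rho_t(A\cap N_t))\le e^{(e-1)\bar X}$. Hence $\mathbb E_0e^{X-(e-1)\bar X}\le1$. The variational inequality $\mathbb EZ\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb E_0e^Z$ yields
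$$\mathbb EX\le(e-1)\mathbb E\bar X+\mathrm{KL}(\mathbb P\|\mathbb P_0).\tag{4}$$

The relative entropy between the two conditional laws of $\alpha_s$ is at most their $\chi^2$-divergence, which equals
$$\frac\varepsilon2\,\xi_s(b_s)^2+\frac\varepsilon2\sum_bP_s(b)\xi_s(b)^2+\frac{\varepsilon^2}{4(1-\varepsilon)}\Big(\xi_s(b_s)+\sum_bP_s(b)\xi_s(b)\Big)^2\le\varepsilon\Delta_s .$$
By the chain rule and Lemma 4, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le2\varepsilon\mathcal H$. Together with (3) and (4), this gives
$$(e-1)\mathbb E\bar X\ge\frac\varepsilon4(m-14\mathcal H)\ge\frac{\varepsilon m}8 .$$
Since $8(e-1)<14$, the lemma follows. □

### 4.4 Convex functions

For $\delta\in(0,1]$, put
$$r=\lceil\log_2(2n/\delta)\rceil,\qquad L=22400\,r\ln(2ern/\delta)=O(\log^2(n/\delta)).$$

**Lemma 6** *Let $w\ge0$ be a vector determined by the run, with $w(I_\pi)\le M$ always. The run can be coupled with a set $A^*$ distributed as $I^*_\pi$ so that*
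$$\mathbb E\,w(A^*\cap I_\pi)\ge\frac{\mathbb E\,w(I_\pi)-\delta M}{L}.$$

*Proof* Let $\bar w=\mathbb Ew(I_\pi)$. We may assume that $\bar w>\delta M$. The steps with $w(N_t)\le2^{-r}M$ have total weight at most $\delta M/2<\bar w/2$. So for some $\Lambda\in\{M,M/2,\dots,2^{1-r}M\}$, the steps in
$$J=\{t:\Lambda/2<w(N_t)\le\Lambda\}$$
have expected total weight at least $\bar w/(2r)$. Thus $m\ge\bar w/(2r\Lambda)\ge\delta/(2r)$.

Apply Lemmas 3 and 5 with $\theta=\delta/(2r)$ and $\rho_t(z)=w(z)/w(N_t)$ for $z\in N_t$. The sets $N_t$ are disjoint, so
$$\mathbb E\,w(A^*\cap I_\pi)\ge\frac\Lambda2\cdot\frac{\varepsilon m}{14}\ge\frac{\varepsilon\bar w}{56r}=\frac{\bar w}L.\qquad\square$$

**Theorem 1** *For every IC network, every policy $\pi$ with full-adoption feedback, every $\delta\in(0,1]$ and every nondecreasing convex function $\Psi:[0,1]^V\to\mathbb R_{\ge0}$,*
$$\mathbb E\,\Psi\big(\mathbf 1_{I_\pi}/L\big)\le\mathbb E\,\Psi\big(\mathbf 1_{I^*_\pi}\big)+\delta\,\Psi(\mathbf 1_V).$$

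*Proof* By averaging over the internal randomness of $\pi$, we may assume that it is deterministic. If it selects no seed, there is nothing to prove.

For each run, the point $x=\mathbf 1_{I_\pi}/L$ lies in the relative interior of the face $[0,1]^{I_\pi}$. Let $w$ be a subgradient at $x$ of the restriction of $\Psi$ to this face, extended by zero. Monotonicity gives $w\ge0$. Also $\Psi(\mathbf 1_{I_\pi})\ge\Psi(x)+(1-1/L)w(I_\pi)$, so $w(I_\pi)\le M:=2\Psi(\mathbf 1_V)$.

In the coupling of Lemma 6,
$$\Psi(\mathbf 1_{A^*})\ge\Psi(\mathbf 1_{A^*\cap I_\pi})\ge\Psi(x)+w(A^*\cap I_\pi)-w(I_\pi)/L .$$
Take expectations and use $\delta M/L\le\delta\Psi(\mathbf 1_V)$. □

## 5 Upper bounds

### 5.1 Adaptivity gaps

**Theorem 2** *Consider any IC network with full-adoption feedback and any budget $k\ge1$.*

(i) *For fixed $p\ge1$, every convex profit of degree $p$ satisfies $\mathrm{OPT}_A(F)\le O(\log^{2p}n)\,\mathrm{OPT}_N(F)$. In particular, XOS profits have gap $O(\log^2n)$, and quadratic profits with a nonnegative positive semidefinite matrix have gap $O(\log^4n)$.*

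(ii) *Every monotone subadditive profit has gap $O(\log^3n)$.*

*Proof* (i) Any single node can be seeded. The degree condition and convexity therefore give
$$\Psi(\mathbf 1_V)\le n^p\,\Psi(\mathbf 1_V/n)\le n^p\max_uF(\{u\})\le n^p\,\mathrm{OPT}_N(F).$$
Apply Theorem 1 to an optimal policy with $\delta=n^{-p}$. The simulated seed set has size at most $k$, so $\mathbb EF(I^*_\pi)\le\mathrm{OPT}_N(F)$. Hence
$$L^{-p}\,\mathrm{OPT}_A(F)\le\mathbb E\Psi(\mathbf 1_{I_\pi}/L)\le2\,\mathrm{OPT}_N(F).$$

(ii) For every monotone subadditive $F$ with $F(\emptyset)=0$, there is an XOS function $F'$ with $F'\le F\le O(\log n)F'$ [7]. Apply (i) to $F'$. □

**Remark 1** The simulated seed set is one that $\pi$ itself could have selected. Theorem 2 therefore holds, with the same proof, for any family of feasible seed sets that contains all singletons.

### 5.2 A convex sandwich for pairwise profits

Let $f(A)=\sum_{\{u,v\}\subseteq A}c(u,v)$ with $c\ge0$ be the profit of [9]. Its symmetric matrix $C$ has zero diagonal. Choose $d\in\mathbb R_{\ge0}^V$ such that $C+\mathrm{diag}(d)$ is positive semidefinite, and put
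$$U_d(A)=\tfrac12\mathbf 1_A^{\mathsf T}(C+\mathrm{diag}(d))\mathbf 1_A=f(A)+\tfrac12d(A).$$

**Theorem 3** *Let $|S|\le k$ and $\mathbb EU_d(I(S,\Phi))\ge\alpha\,\mathrm{OPT}_N(U_d)>0$. Then*
$$\mathbb Ef(I(S,\Phi))\ge\frac{\mathbb Ef(I(S,\Phi))}{\mathbb EU_d(I(S,\Phi))}\cdot\frac{\alpha}{O(\log^4n)}\cdot\mathrm{OPT}_A(f).$$

*Proof* We have $f\le U_d$, and $U_d$ is convex of degree 2. By Theorem 2,
$$\mathrm{OPT}_A(f)\le O(\log^4n)\,\mathrm{OPT}_N(U_d)\le O(\log^4n)\,\mathbb EU_d(I(S,\Phi))/\alpha .$$
Rearranging gives the claim. □

The choice $d(u)=\sum_vc(u,v)$ is always valid, by diagonal dominance. It gives $U\le U_d\le2U$, where $U$ is the linear upper bound of [9]. Much smaller choices can be available. If $c(u,v)=\langle x_u,x_v\rangle$ measures common interests, one may take $d(u)=\|x_u\|^2$. For example, $c\equiv1$ gives $U_d(A)=|A|^2/2$, whereas $U(A)=(n-1)|A|/2$.

## 6 Lower bound

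As in [18], we use phases with more and more items of smaller and smaller value, tied together by an error-correcting code. In our problem the only constraint is a budget, and valuable nodes may be seeded directly. We make direct seeding ineffective by placing a critical branching process in front of these nodes.

### 6.1 Construction

Let $h$ be a large integer. For the *phases* $i=1,\dots,h$, put
$$q=h^{20},\qquad m_i=q^i,\qquad k=h^2q^h,\qquad D=qk,\qquad\lambda_i=h^2m_i .$$

Phase $i$ has *columns* $j\in[m_i]$. For each word $x$ over $[q]$ of length $1,\dots,h$, there is a *site* $(i,j,x)$ consisting of $q^{h-i}$ source nodes. The site feeds $q$ *gadgets* $(i,j,xa)$, one for each letter $a$.

A gadget has layers $0,\dots,D$, each with $D^5$ nodes. Every node has an edge of probability $1-e^{-1/D^5}$ to every node of the next layer. Every source of the feeding site has an edge of probability $1-e^{-\lambda_i/D^5}$ to every node of layer 0. The *score* of a gadget $g$ is
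$$Y_g=\min\{1,\ (\text{number of active nodes in its last layer})/D\}.$$
The network has $n=h^{O(h)}$ nodes.

**Lemma 7** *For a fixed set of at most $k$ seeds, the scores are independent, $\mathbb EY_g\le2/q$ for every $g$, and the expected scores in phase $i$ sum to at most $h^2m_i$. If all sources of the site feeding $g$ are seeded, then $\Pr[Y_g=1]=\Omega(1/q)$.*

*Proof* Different scores depend on disjoint sets of edges. A seed inside a gadget reaches at most one node of its last layer in expectation. A source in phase $i$ reaches at most $\lambda_i$ such nodes in expectation in each of its $q$ gadgets. Since $q^{h-i}\lambda_i=k$, we get $\mathbb EY_g\le2k/D=2/q$. The sum over phase $i$ is at most $kq\lambda_i/D=h^2m_i$.

For the last claim, we may generate the live edges of a gadget node by choosing a Poisson(1) number of uniform nodes in the next layer. A fully seeded site chooses a Poisson($k$) number of uniform nodes in layer 0. Until two individuals occupy the same node, the cascade is a branching process with Poisson(1) offspring. Each generation has second moment at most $k^2+k+kD\le3D^2$. So a collision has probability at most $3D^2(D+1)/D^5=o(1/q)$.

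By the theorems of Kolmogorov and Yaglom [1], the number $Z_D$ of descendants of one individual in generation $D$ satisfies $D\Pr[Z_D\ge D]\to2e^{-2}$. With Poisson($k$) ancestors, at least one has $D$ or more such descendants with probability $\Omega(k/D)=\Omega(1/q)$. □

A *past* of phase $i$ is a choice of words $x_{i'j}\in[q]^{h+1}$ for all $i'<i$ and $j\in[m_{i'}]$. There are at most $q^{4hm_i/q}$ pasts. Let $\gamma=h^{-10}$. A word in $[q]^{m_i}$ agrees in at least $\gamma m_i$ positions with at most a fraction
$$\binom{m_i}{\gamma m_i}q^{-\gamma m_i}\le q^{-\gamma m_i/3}$$
of all words. Since $\gamma/3>4h/q$, we can greedily assign to each past $\zeta$ a word $\mathrm{Enc}_i(\zeta)\in[q]^{m_i}$ so that any two agree in fewer than $\gamma m_i$ positions.

A *plan* chooses a word $x_{ij}\in[q]^{h+1}$ for all $i$ and $j$. In each phase $i$, the first letters of its words must spell the encoding of its past. A gadget $(i,j,y)$ lies *on* the plan if $y$ is a prefix of $x_{ij}$. Define
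$$F=\max_{\text{plans}}\ \sum_{i=1}^h\frac1{m_i}\sum_{g\text{ on the plan in phase }i}Y_g .$$
Each score is an XOS function of the active set. This class is closed under nonnegative combinations and maxima, so $F$ is XOS.

### 6.2 Analysis

**Theorem 4** *For infinitely many $n$ there are an acyclic IC network with $n$ nodes, a budget and an XOS profit whose adaptivity gap is $\Omega((\log n/\log\log n)^2)$.*

*Proof* An adaptive policy builds a plan phase by phase. In each column it starts from the prescribed first letter. It seeds all sources of the current site, appends a letter whose gadget has the highest score, and repeats this $h$ times in total. It uses exactly $k$ seeds. By Lemma 7, each selected score equals 1 with probability $\Omega(1)$. Hence $\mathrm{OPT}_A(F)=\Omega(h^2)$.

Now fix a set of at most $k$ seeds. Call a gadget *lit* if $Y_g>h^{-2}$. Unlit gadgets contribute at most 1 to any plan. By Lemma 7 and Markov's inequality, each gadget is lit with probability at most $\eta=2h^2/q$. Phase $i$ has at most $h^4m_i$ lit gadgets in expectation.

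Let $R_i$ count the pairs of lit gadgets in a common column of phase $i$ such that one word is a proper prefix of the other. By independence, $\mathbb ER_i\le h^5\eta m_i$. For a plan, let $\sigma_i$ be the fraction of the columns of phase $i$ in which some lit gadget lies on the plan. Then
$$F\le1+\sum_iR_i/m_i+\max_{\text{plans}}\sum_i\sigma_i,\tag{5}$$
and the middle term has expectation at most $h^6\eta=o(1)$.

Let $\Gamma_i$ be the set of pairs (column, first letter) of the lit gadgets in phase $i$. Call the phase *sparse* if $|\Gamma_i|\le h^6m_i$. With probability at least $1-1/h$, all phases are sparse. Since $\sum_i\sigma_i\le h$, the complementary event contributes at most 1 to the expectation of the last term of (5).

Call a past $\zeta$ of phase $i$ *popular* if $(j,\mathrm{Enc}_i(\zeta)_j)\in\Gamma_i$ for at least $m_i/h$ columns $j$. A sparse phase has fewer than $2h^7$ popular pasts. Otherwise, inclusion–exclusion applied to $2h^7$ of them would give
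$$|\Gamma_i|\ge(2h^6-2h^{14}\gamma)m_i>h^6m_i .$$

A past $\zeta$ of phase $i$, together with the scores, determines $\sigma(\zeta)=\sum_{i'<i}\sigma_{i'}$. For fixed $\zeta$, this variable has mean at most $h^2\eta$ and is independent of $\Gamma_i$. Let $Z$ be the sum of $\sigma(\zeta)$ over all sparse phases and their popular pasts. Then $\mathbb EZ\le h\cdot2h^7\cdot h^2\eta=o(1)$.

Suppose that all phases are sparse, and take any plan. If every $\sigma_i$ is below $1/h$, their sum is at most 1. Otherwise let $i$ be the last phase with $\sigma_i\ge1/h$. The plan's past in this phase is popular, so the earlier phases contribute at most $Z$. Phase $i$ contributes at most 1, and the later phases together contribute at most 1.

By (5), $\mathrm{OPT}_N(F)\le4+o(1)$. Since $h=\Omega(\log n/\log\log n)$, the theorem follows. □

## 7 Conclusion

In the IC model with full-adoption feedback, the worst-case adaptivity gap for XOS profits is $(\log n)^{2-o(1)}$. The gap remains polylogarithmic for monotone subadditive profits and for convex profits of fixed degree. For these classes, any approximation algorithm for the non-adaptive problem approximates the adaptive problem with a polylogarithmic further loss.

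Our theorems do not give an efficient algorithm for the non-adaptive problem itself. For general pairwise profits our guarantee still depends on the data, through the diagonal $d$. It remains open to determine the exact order of the gap for subadditive and for positive semidefinite profits in cascades.

## References

1. Athreya, K.B., Ney, P.E.: Branching Processes. Springer (1972)
2. de Azevedo, G., Hennebelle, U.: Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973 (2026)
3. Barker, A.A.: Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. Aust. J. Phys. 18, 119–133 (1965)
4. Bradac, D., Singla, S., Zuzic, G.: (Near) optimal adaptivity gaps for stochastic multi-value probing. In: APPROX/RANDOM (2019)
5. Chen, W., Peng, B.: On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In: ISAAC (2019)
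6. D'Angelo, G., Poddar, D., Vinci, C.: Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. Artif. Intell. 318 (2023)
7. Dobzinski, S.: Two randomized mechanisms for combinatorial auctions. In: APPROX/RANDOM (2007)
8. Fujii, K., Sakaue, S.: Beyond adaptive submodularity: approximation guarantees of greedy policy with adaptive submodularity ratio. In: ICML (2019)
9. Gao, C., Gu, S., Yu, J., Du, H., Wu, W.: Adaptive seeding for profit maximization in social networks. J. Glob. Optim. 82, 413–432 (2022)
10. Gladkov, N.: Percolation inequalities and decision trees. arXiv:2408.08457 (2024)
11. Golovin, D., Krause, A.: Adaptive submodularity: theory and applications in active learning and stochastic optimization. J. Artif. Intell. Res. 42, 427–486 (2011)
12. Gupta, A., Nagarajan, V., Singla, S.: Adaptivity gaps for stochastic probing: submodular and XOS functions. In: SODA (2017)
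13. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
14. Li, J., Liu, Y., Zhang, Y.: Adaptivity gaps for stochastic probing with subadditive functions. In: FOCS (2025)
15. Lu, W., Chen, W., Lakshmanan, L.V.S.: From competition to complementarity: comparative influence diffusion and maximization. Proc. VLDB Endow. 9(2), 60–71 (2015)
16. O'Donnell, R., Saks, M., Schramm, O., Servedio, R.A.: Every decision tree has an influential variable. In: FOCS (2005)
17. Rubinstein, A.: Beyond matroids: secretary problem and prophet inequality with general constraints. In: STOC (2016)
18. Rubinstein, A., Singla, S.: Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437 (2026)
19. Wang, Z., Yang, Y., Pei, J., Chu, L., Chen, E.: Activity maximization by effective information diffusion in social networks. IEEE Trans. Knowl. Data Eng. 29(11), 2374–2387 (2017)
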